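\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{L\'evy Flights in an Unknown Potential:\\
a Logarithmic Law for Annealing and How to Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast L\'evy flights with a variable stability index can find the ground state of a Morse potential of superquadratic growth whose energy levels are unknown. Time is discrete, gradient flow alternates with isotropic stable jumps, and the temperature is deterministic. The index may depend in any way on the time, the current position and the local behaviour of the potential there. If the index stays in a compact subinterval of $(0,2)$, no choice makes the worst residual energy over potentials of bounded geometry $o(1/\ln k)$ after $k$ steps, and Pavlyukevich's polynomial cooling attains $O(1/\ln k)$. If the index may tend to zero, one memoryless rule attains $O((\ln k)^{12}/k)$ on the same classes, however small the energy gaps are. This is optimal up to logarithms among rules that converge for every potential.
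\end{abstract}

\section{Introduction}

Consider a potential $U$ on $\R^d$ with many wells, and a particle that feels $U$ only where it stands. Simulated annealing tries to bring the particle to the ground state by adding slowly vanishing noise to the force $-\nabla U$. Gaussian noise of variance $\theta/\ln t$ succeeds if $\theta$ exceeds a constant determined by the potential barriers \cite{GH86,CHS87}; see \cite{Haj88} for finite state spaces. The probability of an energy error $\delta$ then decays as a power of time, with an exponent that vanishes with $\delta$ \cite{Cat92,TZ21}. A logarithmic decay of the residual energy was predicted for disordered systems by Huse and Fisher \cite{HF86}.

Szu and Hartley \cite{SH87} proposed heavy-tailed jumps as a way to cool faster. L\'evy flights of a constant stability index, however, respond to the widths of the wells and not to their depths \cite{IP06,Pav07a}. Pavlyukevich \cite{Pav07b} therefore let the index decrease with the energy, $\alpha=\phi(U)$, and took the temperature $(\lambda+t)^{-\theta}$. He argued that the particle is trapped at the global minimum $M$ if
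\begin{equation}\label{eq:trap}
\phi(U(M))\,\theta>1>\phi(U(m))\,\theta
\end{equation}
for all other minima $m$. To arrange \eqref{eq:trap}, one must know a level that separates the ground energy from the next one. He noted that there was no way to choose $\theta$ without this knowledge, and asked for the best pair of index and cooling rate.

The same difficulty occurs with other kinds of state-dependent noise. Engquist, Ren and Yang \cite{ERY22} prove an algebraic rate for gradient descent with one noise level above an energy threshold and another below it. Their theorem assumes that the minimum value and the volumes of the sublevel sets are known, and they discuss how to estimate these from the past trajectory. Other fast methods compare a trial point with a retained one, either in a Metropolis step \cite{RRW06,Cho20} or by storing the best state found \cite{KM26}. A L\'evy particle retains nothing: it accepts every jump and forgets where it came from.

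Here we determine what such a particle can achieve when the energy levels are unknown. We work in discrete time with Morse potentials of superquadratic growth, and allow every deterministic cooling schedule and every local rule for the index. The answer depends on the assumption $0<a\le\alpha\le A<2$ made in \cite{Pav07b}.

Under this assumption, the convergence exponents of any rule that works for all potentials obey a sum rule: along a chain of energy levels they add up to at most $1-a/A$. The rules of \cite{Pav07b} with $\theta=1/A$ match or improve the exponents of every other rule, outside a countable set of levels. Yet no rule, theirs included, has a worst-case residual energy of smaller order than $1/\ln k$ after $k$ steps.

Our main result is that this barrier disappears when the index may tend to zero. We construct one memoryless rule whose residual energy is $O((\ln k)^{12}/k)$, uniformly over potentials of bounded geometry and with no condition on energy gaps or barrier heights. It compares the energies of two wells digit by digit, without storing either of them. The exponent $1$ cannot be improved by a rule that works for all potentials, even if it has unlimited memory.

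That a time-dependent rule can make up for a lack of memory is an idea of Cover \cite{Cov69} in hypothesis testing. Switching the index at an energy threshold comes from \cite{Pav07b}. The bound on the exponent is a known argument \cite{SB98}, \cite[Proposition~1]{ERY22}, which we include for completeness.

\section{L\'evy flights with variable stability index. Main results}

Let $\cU$ be the class of smooth functions $U$ on $\R^d$, $d\ge1$, whose critical points are non-degenerate and which satisfy $\langle y,\nabla U(y)\rangle\ge|y|^{2+c}$ for some $c>0$ and all large $|y|$. Write $U^*=\min U$, and let $\Phi$ be the time-one map of the flow $\dot y=-\nabla U(y)$. By the growth condition, $\Phi(\R^d)$ is bounded and there are finitely many critical points.

A \emph{rule} consists of temperatures $\sigma_k\in(0,1]$, which do not depend on $U$, and indices $\alpha_k(y;U)\in(0,2)$, which are Borel in $y$. The indices must be \emph{local}: if $U=U'$ on an open set, then $\alpha_k(\cdot\,;U)=\alpha_k(\cdot\,;U')$ on that set. The particle moves by
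\begin{equation}\label{eq:Y}
Y_{k+1}=\Phi(Y_k)+\sigma_k\xi_k,\qquad
\E\big[e^{i\langle\omega,\xi_k\rangle}\,\big|\,Y_0,\dots,Y_k\big]=\exp\big(-|\omega|^{\alpha_k(Y_k;U)}\big).
\end{equation}
This is the recursion of \cite{Pav07b} with the Euler step replaced by the exact flow and with the standard normalisation of the stable law. For a non-increasing $\phi\colon\R\to[a,A]$, the \emph{polynomial rule} is
\begin{equation}\label{eq:poly}
\alpha_k(y;U)=\phi(U(y)),\qquad\sigma_k=(1+k)^{-1/A}.
\end{equation}
We measure success by the \emph{residual energy}
\[
\cE_k(U)=\sup_{y\in\R^d}\E_y\min\{U(Y_k)-U^*,1\},
\]
where $y$ is the starting point. A rule is \emph{consistent} if $\cE_k(U)\to0$ for every $U\in\cU$.

Uniform rates require bounds on the geometry. Let $B(y,r)$ denote an open ball. For $R\ge2$, let $\cU_R$ consist of those $U\in\cU$ for which
\begin{itemize}
\item[(R1)] $|\Phi(y)|\le R$ for all $y$, and $|U(m)|\le R$ for all local minima $m$;
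\item[(R2)] the balls $B_m=B(m,1/R)$ around the local minima are disjoint, and $R^{-1}I\le\nabla^2U\le RI$ on them;
\item[(R3)] a point $y$ lies in some $B_m$ if $U(y)\le U^*+R^{-4}$, and also if $|\nabla U(y)|\le R^{-4}$ and $\nabla^2U(y)$ is positive definite.
\end{itemize}
Every $U\in\cU$ belongs to $\cU_R$ for all large $R$. The energies of different wells may be arbitrarily close, and the barriers arbitrarily high.

\begin{theorem}[fast annealing]\label{t:fast}
For each $d$ there is a rule with indices in $(0,1]$ and non-increasing temperatures such that, for every $R$, all $U\in\cU_R$, all starting points and all $k\ge2$,
\[
\P\Big(U(Y_k)>U^*+\frac{14}{k}\Big)\le C\,\frac{(\ln k)^{12}}{k},
\qquad\text{and hence}\qquad
\cE_k(U)\le C'\,\frac{(\ln k)^{12}}{k}.
\]
The constants depend only on $d$ and $R$. The index depends only on $k$, $y$, $U(y)$, $|\nabla U(y)|$ and on whether $\nabla^2U(y)$ is positive definite.
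\end{theorem}

\begin{proposition}\label{p:notrap}
For a consistent rule, $\sum_k\cE_k(U)=\infty$ for every $U\in\cU$, and the particle is almost surely never trapped in a bounded set.
\end{proposition}

In the next two theorems $0<a<A<2$ are fixed.

\begin{theorem}[logarithmic law]\label{t:log}
\begin{itemize}
\item[(i)] There are $c=c(a,A,d)>0$ and $R_0=R_0(d)$ such that every rule with indices in $[a,A]$ satisfies
\[
\limsup_{k\to\infty}\ \ln k\sup_{U\in\cU_R}\cE_k(U)\ge c,\qquad R\ge R_0.
\]
\item[(ii)] If $\phi\in C^1$ and $\phi'<0$, then the polynomial rule satisfies $\sup_{U\in\cU_R}\cE_k(U)=O(1/\ln k)$ for every $R$.
\end{itemize}
\end{theorem}

For a fixed potential the decay can still be polynomial. For $u<v$, define the \emph{guaranteed exponent} of a rule by
\[
\Gamma(u,v)=\inf_U\ \liminf_{k\to\infty}\frac{-\ln\cE_k(U)}{\ln k},
\]
where the infimum is over all $U\in\cU$ with $U^*=u$ and no critical value in $(u,v)$.

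\begin{theorem}[sum rule]\label{t:sum}
\begin{itemize}
\item[(i)] For every consistent rule with indices in $[a,A]$ and all $u_0<\dots<u_\ell$,
\[
\Gamma(u_0,u_1)+\dots+\Gamma(u_{\ell-1},u_\ell)\le1-\frac aA .
\]
\item[(ii)] The polynomial rule has $\Gamma(u,v)\ge(\phi(u+)-\phi(v-))/A$. In particular it is consistent if $\phi$ is strictly decreasing.
\item[(iii)] For every consistent rule with indices in $[a,A]$ there is a polynomial rule whose exponent $\Gamma(u,v)$ is at least as large for all $u<v$ outside a countable set of levels.
\end{itemize}
\end{theorem}

Below, $c$ and $C$ denote positive constants that may change from line to line.

\section{One-well dynamics. Jumps and trapping}

\subsection{Stable jumps of small index}

We call a random vector $X$ \emph{$(\alpha,\rho)$-stable} if $\E e^{i\langle\omega,X\rangle}=e^{-\rho|\omega|^\alpha}$. Then $X/r$ is $(\alpha,\rho r^{-\alpha})$-stable, and the jump in \eqref{eq:Y} is $(\alpha,\sigma_k^\alpha)$-stable. Such an $X$ is a scale mixture of centred isotropic Gaussian vectors \cite{Sat99}, so its density is radially decreasing. Its L\'evy measure is
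\[
\rho\,\mathsf{a}_\alpha\frac{dx}{|x|^{d+\alpha}},\qquad
\mathsf{a}_\alpha=\frac{\alpha2^{\alpha-1}\Gamma_E(\frac{d+\alpha}2)}{\pi^{d/2}\Gamma_E(1-\frac\alpha2)},
\]
where $\Gamma_E$ is Euler's function. We need bounds that remain uniform as $\alpha\to0$.

\begin{lemma}\label{l:stable}
Let $X$ be $(\alpha,\rho)$-stable with $0<\alpha\le A<2$ and $0<\rho\le1$, and let $r>0$.
\begin{itemize}
\item[(a)] $\P(|X|\ge r)\le\E\min\{1,|X|^2/r^2\}\le C\rho r^{-\alpha}$.
\item[(b)] $\P(|X|\ge r)\ge c_r\rho$, and the density of $X$ is at least $c_r\alpha\rho$ on $B(0,r)$.
\item[(c)] For $z\ne0$ and $0<\beta\le1/2$,
\[
\E|z+X|^{-\beta}\le8^\beta\big(\P(|X|<r)\,|z|^{-\beta}+r^{-\beta}\big).
\]
\end{itemize}
Here $C$ depends only on $d$, and $c_r>0$ only on $d$, $A$ and $r$.
\end{lemma}

\begin{proof}
(a) If $G$ is a standard Gaussian vector, then
\[
\E\big[1-e^{-|X|^2/(2r^2)}\big]=\E\big[1-e^{-\rho|G|^\alpha r^{-\alpha}}\big]\le\rho r^{-\alpha}\E|G|^\alpha .
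\]

(b) We have $c\alpha\le\mathsf{a}_\alpha\le C\alpha$. Write $X=X'+X''$ with independent terms, where $X''$ is the compound Poisson sum of the jumps longer than $1$. The mean number of these jumps is at most $C$, and $\E|X'|^2\le C$. We may increase $r$, so assume $r\ge1$ and $\P(|X'|\le r)\ge1/2$. With probability at least $c_r\rho$, the sum $X''$ consists of one jump, of length at least $2r$. This gives the first bound. With probability at least $c_r\alpha\rho$ it consists of one jump, of length in $[2r,3r]$. Hence $\P(r\le|X|\le4r)\ge c_r\alpha\rho/2$, and the second bound follows because the density is radially decreasing.

(c) A radially decreasing density is a mixture of uniform densities on centred balls. So $X$ has the law of $\Theta\zeta$, where $\zeta$ is uniform on $B(0,1)$ and $\Theta>0$ is independent of $\zeta$. If $t\le|z|/2$, then $\E|z+t\zeta|^{-1/2}\le\sqrt2\,|z|^{-1/2}$. For every $t$, rearrangement gives $\E|z+t\zeta|^{-1/2}\le\E|t\zeta|^{-1/2}\le2t^{-1/2}$. Thus $\E|z+t\zeta|^{-1/2}\le\sqrt8\max\{|z|,t\}^{-1/2}$, and by Jensen's inequality
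\[
\E|z+t\zeta|^{-\beta}\le8^\beta\max\{|z|,t\}^{-\beta}.
\]
Now average over $t=\Theta$ and use $\P(\Theta<r)\le\P(|X|<r)$.
\end{proof}

\subsection{The flow near a minimum}

Let $U\in\cU_R$ and $\kappa=e^{-1/R}$. By (R1) and (R2), the number of local minima is bounded in terms of $d$ and $R$. By (R2), for a local minimum $m$ and $y\in B_m$,
\begin{equation}\label{eq:well}
\begin{gathered}
|\Phi(y)-m|\le\kappa|y-m|,\qquad|\nabla U(\Phi(y))|\le\kappa|\nabla U(y)|,\\
R^{-1}|y-m|\le|\nabla U(y)|\le R|y-m|,\qquad0\le U(y)-U(m)\le\tfrac R2|y-m|^2 .
\end{gathered}
\end{equation}
Gronwall's inequality for the backward flow in $B_m$ gives
\begin{equation}\label{eq:back}
|\Phi(y)-m|\ge e^{-R}\min\{|y-m|,1/R\},\qquad y\in\R^d .
\end{equation}

\subsection{A consistent rule cannot trap the particle}

\begin{proof}[Proof of Proposition~\ref{p:notrap}]
Suppose that with probability $p>0$ the whole path lies in a ball $B$ centred at $0$. Enlarge $B$ so that it is invariant under the flow. Choose $U'\in\cU$ that equals $U$ near the closure of $B$ and has $\min U'\le U^*-1$. It can be obtained by subtracting a distant bump from $U$ and making a small compactly supported perturbation to restore non-degeneracy. By locality, the path lies in $B$ with the same probability under $U'$. Then $\cE_k(U')\ge p$ for all $k$, which contradicts consistency.

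So the path is almost surely unbounded, and $U(Y_k)\ge U^*+1$ infinitely often. The Borel--Cantelli lemma gives $\sum_k\cE_k(U)=\infty$.
\end{proof}

The proof is unchanged if the index and the temperature may depend on everything the particle has observed along its path.

\section{Transitions between wells. The lower bounds}\label{s:lower}

In this section the rule has indices in $[a,A]$. Constants depend only on $d$, $a$ and $A$ unless we say otherwise.

\subsection{Double wells}

Let $e_1$ be the first unit vector and $D_\pm=B(\pm2e_1,1)$. For $u,v\in\R$ we take a \emph{double well}
\[
U^{u,v}(y)=f^{u,v}(y_1)+\chi\big(|(y_2,\dots,y_d)|\big).
\]
The smooth function $\chi(t)$ equals $t^2/2$ on $[0,1]$, equals $t^4$ for large $t$, and has $\chi'>0$ on $(0,\infty)$. The smooth function $f^{u,v}(x)$ equals $u+(x+2)^2/2$ on $[-3,-1]$, $v+(x-2)^2/2$ on $[1,3]$, and $x^4$ for large $|x|$. Its only critical point besides $\pm2$ is a non-degenerate maximum at $0$. For $(u,v)\in[0,1]^2$ we obtain $f^{u,v}$ by bilinear interpolation from the four corners. By compactness, these potentials all lie in $\cU_R$ for $R\ge R_0(d)$.

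On $D_\pm$ the map $\Phi$ is the contraction by the factor $1/e$ towards the centre. For a double well $U$ with $u\ne v$, let $D^*$ be the ball that contains the global minimum. We call the other ball the upper one. Start the particle at $0$ and put
\[
p_k(U)=\P(Y_k\notin D^*),\qquad f_k(U)=\P(Y_k\in D^*,\ Y_{k+1}\notin D^*).
\]
Outside $D^*$ we have $U\ge U^*+\min\{|u-v|,1/2\}$, so
\begin{equation}\label{eq:pE}
p_k(U)\le\frac{\cE_k(U)}{\min\{|u-v|,1/2\}} .
\end{equation}
By Lemma~\ref{l:stable}(a),(b), for $y\in D^*$ and $\alpha=\alpha_k(y;U)$,
\begin{equation}\label{eq:exit}
c\sigma_k^\alpha\le\P(Y_{k+1}\text{ is in the upper ball}\mid Y_k=y)\le\P(Y_{k+1}\notin D^*\mid Y_k=y)\le C\sigma_k^\alpha .
\end{equation}

The first lemma says that no rule can expel newcomers from a well while keeping its old residents.

\begin{lemma}\label{l:harnack}
Let $D$ be one of the balls $D_\pm$, let $k\le l$, and put
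\[
h_k(x)=\P(Y_j\in D\text{ for }k\le j\le l\mid Y_k=x).
\]
There is a constant $c_0\in(0,1/4]$ such that, if $h_k(x_0)\ge1-c_0$ for some $x_0\in D$, then $h_k(x)\ge c_0$ for all $x\in D$.
\end{lemma}

\begin{proof}
Move the origin to the centre of $D$, and start at any $x\in D$ at time $k$. Let $J$ be the first $j\in[k,l)$ with $\sigma_j>\epsilon2^{k-j}$, and let $J=l$ if there is none. An exit from $D$ requires a jump longer than $1/2$. So the probability of an exit by time $J$ is at most $C\sum_{j\ge k}(\epsilon2^{k-j})^a$. Fix $\epsilon\le1$ so that this is at most $1/4$. If $J=l$, the proof is complete.

Suppose $J<l$ and put $b=a/2$. By Lemma~\ref{l:stable}(a), $\E|\xi_j|^b\le C$. If there is no exit by time $J$, then
\[
|Y_J|^b\le e^{-b(J-k)}+\sum_{j=k}^{J-1}e^{-b(J-1-j)}\sigma_j^b|\xi_j|^b .
\]
Since $2<e$, the mean of the right side is at most $C2^{-b(J-k)}\le C(\sigma_J/\epsilon)^b$. Hence, with probability at least $1/2$, there is no exit by time $J$ and $|Y_J|\le C\sigma_J$.

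From such a point, by Lemma~\ref{l:stable}(b) applied to $\xi_J$, the law of $Y_{J+1}$ is at least $c_1\lambda$. Here $\lambda$ is the uniform law on $B(0,\sigma_J)$ and $c_1\in(0,1]$ is a constant. With $H=\int h_{J+1}\,d\lambda$ we get, for all $x\in D$,
\[
h_k(x)\ge\tfrac12c_1H,\qquad1-h_k(x)\ge\tfrac12c_1(1-H).
\]
Take $c_0=c_1/4$. The second inequality at $x_0$ gives $H\ge1/2$, and the first then gives the claim.
\end{proof}

For integers $s<t$ put
\[
F(U)=\sum_{s\le k<t}f_k(U),\qquad\bar p(U)=\max_{s\le k\le t}p_k(U).
\]
A well that is the ground state of one potential can be a false trap in another. The next lemma relates the two situations.

\begin{lemma}\label{l:flux}
Let $U$ and $U'$ be double wells that agree on a ball $D$, which is the upper ball of $U$ and the ground ball of $U'$. If $\bar p(U')\le c_0/2$, then
\begin{align}
F(U)&\le C\,\bar p(U)\,\big(1+F(U')\big),\label{eq:flux}\\
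p_t(U)&\ge\P^U(Y_s\in D)\,c_0^{\,1+4F(U')/c_0}.\label{eq:stay}
\end{align}
\end{lemma}

\begin{proof}
We have $f_k(U')\le p_{k+1}(U')\le c_0/2$. Choose $s=t_0<\dots<t_\nu=t$ successively, each $t_i\le t$ being as large as possible subject to $\sum_{t_{i-1}\le k<t_i}f_k(U')\le c_0/2$. Two consecutive blocks have a total above $c_0/2$, so $\nu\le1+4F(U')/c_0$.

Let $t_{i-1}\le k\le t_i$. Under $U'$, the particle lies in $D$ at all times from $k$ to $t_i$ with probability at least $1-c_0$. So Lemma~\ref{l:harnack} applies with $l=t_i$. By locality, $h_k$ is the same for $U$ and $U'$. Thus under $U$ too, a particle anywhere in $D$ at time $k$ stays there until $t_i$ with probability at least $c_0$. Applying this at the start of each block proves \eqref{eq:stay}.

Under $U$, the events $\{Y_k\notin D;\ Y_{k+1},\dots,Y_{t_i}\in D\}$ for $t_{i-1}\le k<t_i$ are disjoint, and each implies $Y_{t_i}\in D$. By \eqref{eq:exit}, each has probability at least $cc_0f_k(U)$. Hence $\sum_{t_{i-1}\le k<t_i}f_k(U)\le C\bar p(U)$. Summing over $i$ gives \eqref{eq:flux}.
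\end{proof}

Given levels $u_{-1}<u_0<\dots<u_{\ell+1}$, let $U_i$, $0\le i\le\ell+1$, be the double well with levels $u_{i-1}$ and $u_i$. We place the level $u_j$ in $D_+$ for even $j$ and in $D_-$ for odd $j$. Then each pair $(U_i,U_{i+1})$ shares a well as in Lemma~\ref{l:flux}. We write $F_i=F(U_i)$.

\subsection{Proof of Theorem~\ref{t:sum}(i)}

Here the constants may depend on the rule and the levels. Add arbitrary levels $u_{-1}<u_0$ and $u_{\ell+1}>u_\ell$. By consistency, $p_k(U_i)\to0$ for each $i$.

Fix a large $s$ and let $t\to\infty$ in \eqref{eq:stay} for the pair $(U_0,U_1)$. The jumps have positive densities, so $\P^{U_0}(Y_s\in D)>0$. It follows that $\sum_kf_k(U_1)=\infty$. Therefore there are infinitely many windows $[s,t)=[T,2T)$, with $T$ a power of $2$, on which $F_1\ge(\log_2T)^{-2}$. We let $T\to\infty$ along these windows.

By discarding initial terms that vanish, we may assume $\Gamma(u_0,u_1)>0$. Take $0<\gamma_i<\Gamma(u_{i-1},u_i)$ if this exponent is positive, and $\gamma_i=0$ otherwise. By \eqref{eq:pE} and \eqref{eq:flux},
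\[
F_i\le CT^{-\gamma_i}(1+F_{i+1}),\qquad1\le i\le\ell .
\]
Since $\gamma_1>0$, we get $F_2\to\infty$, and then $F_i\to\infty$ for all $i\ge2$. Consequently $F_1T^{\gamma_1+\dots+\gamma_\ell}\le CF_{\ell+1}$. On the other hand, \eqref{eq:exit} and H\"older's inequality give
\[
F_{\ell+1}\le C\sum_{T\le k<2T}\sigma_k^a\le CT^{1-a/A}\Big(\sum_{T\le k<2T}\sigma_k^A\Big)^{a/A}\le CT^{1-a/A}F_1^{a/A}.
\]
Hence $T^{\gamma_1+\dots+\gamma_\ell}\le CT^{1-a/A}(\log_2T)^2$, and so $\gamma_1+\dots+\gamma_\ell\le1-a/A$. \qed

\subsection{Proof of Theorem~\ref{t:log}(i)}

Suppose that $\cE_k(U)\le\epsilon/\ln k$ for all large $k$ and all double wells with levels in $[0,1]$. We derive a contradiction when $\epsilon$ is below a constant.

Take $u_{-1}=0$, $u_0=1/4$ and $u_1=1/2$. Then $p_t(U_0)\le4\epsilon/\ln t$. For a fixed large $s$, \eqref{eq:stay} gives
\[
\sum_{s\le k<t}f_k(U_1)\ge2c_2\ln\ln t-O(1),\qquad c_2=\frac{c_0}{8\ln(1/c_0)}<1 .
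\]
Since $2\ln2>1$, there are infinitely many windows $[T,T^2)$, with $T=2^{2^j}$, on which $F_1\ge c_2$.

On such a window put $\ell=\lceil3\log_2T\rceil$ and $u_i=\frac12+\frac{i-1}{2\ell}$ for $1\le i\le\ell+1$. By \eqref{eq:pE}, $\bar p(U_i)\le2\ell\epsilon/\ln T\le10\epsilon$ for large $T$. If $\epsilon$ is small enough, \eqref{eq:flux} yields
\[
F_i\le\frac{c_2}3(1+F_{i+1}),\qquad1\le i\le\ell .
\]
So $F_i\ge c_2$ implies $F_{i+1}\ge3F_i/c_2-1\ge2F_i$. Thus $F_{\ell+1}\ge c_22^\ell\ge c_2T^3$. But $F_{\ell+1}$ is a sum of fewer than $T^2$ probabilities, a contradiction. \qed

\section{Polynomial cooling. The upper bounds}

In this section the rule is \eqref{eq:poly}.

\begin{lemma}\label{l:lyap}
Let $U\in\cU_R$, and let $g\colon\R^d\to[0,1]$ vanish at a global minimum $M$. Suppose that $\sqrt g$ is $\Lambda$-Lipschitz and that $g\circ\Phi\le\kappa_0g$ on $\{g<1\}$, where $\kappa_0<1$. Suppose that the index is at least $A_1$ on $\{g\le\epsilon\}$ and at most $A_2$ on $\{g=1\}$, where $A_2\le A_1\le A$ and $A_2\le A'<A$. Then, for every starting point,
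\[
\E g(Y_k)\le Ck^{-(A_1-A_2)/A}\qquad\text{whenever }k^{-a/A}\le c\epsilon .
\]
The constants depend only on $d,a,A,A',R,\Lambda$ and $\kappa_0$.
\end{lemma}

\begin{proof}
Let $k/2\le j<k$, so that $\sigma_k\le\sigma_j\le C\sigma_k$, and condition on $Y_j=y$. For each $\lambda>0$,
\[
g(z+x)\le(1+\lambda)g(z)+C_\lambda\min\{1,|x|^2\}.
\]
If $g(y)<1$, Lemma~\ref{l:stable}(a) therefore gives $\E g(Y_{j+1})\le\kappa_1g(y)+C\sigma_j^{\phi(U(y))}$ with a constant $\kappa_1<1$. If $g(y)\le\epsilon$, the last term is at most $C\sigma_k^{A_1}$. If $g(y)>\epsilon$, it is at most $C\sigma_k^a\le(1-\kappa_1)g(y)/2$.

If $g(y)=1$, then by (R1) and Lemma~\ref{l:stable}(b) the particle lands in $B(M,1/(2\Lambda))$ with probability at least $c\sigma_k^{A_2}$. On that ball $g\le1/4$. In all cases
\[
\E g(Y_{j+1})\le(1-c\sigma_k^{A_2})\,g(y)+C\sigma_k^{A_1}.
\]
Iterating gives $\E g(Y_k)\le C\exp(-ck^{1-A'/A})+C\sigma_k^{A_1-A_2}$.
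\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sum}(ii) and (iii)]
Let $U^*=u$, and let $U$ have no critical value in $(u,v)$. For $v'\in(u,v)$ put $g=\min\{1,(U-u)/(v'-u)\}$. The square root of a non-negative smooth function is locally Lipschitz, and $g=1$ outside a compact set. So $\sqrt g$ is Lipschitz. The only critical points in the compact set $\{U\le v'\}$ are non-degenerate global minima. Hence $|\nabla U|^2\ge c(U-u)$ there, and $g\circ\Phi\le\kappa_0g$ on $\{g<1\}$ for some $\kappa_0<1$.

Apply Lemma~\ref{l:lyap} with $A_1=\phi(u+\epsilon(v'-u))$ and $A_2=\phi(v')$. (If $A_2=A$, its conclusion is trivial.) Since $\min\{U-u,1\}\le Cg$, letting $\epsilon\downarrow0$ and $v'\uparrow v$ proves (ii).

For (iii), let $\psi(v)$ be the supremum of the sums in (i) over all chains that end at $v$. Then $0\le\psi\le1-a/A$ and $\psi(v)\ge\psi(u)+\Gamma(u,v)$ for $u<v$. So $\phi=A(1-\psi)$ is non-increasing with values in $[a,A]$. By (ii), its polynomial rule has exponent at least $\psi(v)-\psi(u)\ge\Gamma(u,v)$ whenever $\psi$ is continuous at $u$ and $v$.
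\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}(ii)]
Constants may depend on $R$ and $\phi$. Let $U\in\cU_R$, and write $\Delta_m=U(m)-U^*$ for a local minimum $m$. Call $\delta\in(0,R^{-4}/4]$ a \emph{gap} if no $\Delta_m$ lies in $(\delta,4\delta)$. The number of minima is bounded. So for each $t\le R^{-4}$, one of the numbers $4^{-i}t$ with $1\le i\le C$ is a gap.

For a gap $\delta$ put
\[
g_\delta(y)=\min\big\{1,\ R^2\dist(y,\{m:\Delta_m\le\delta\})^2\big\}.
\]
By \eqref{eq:well}, $g_\delta\circ\Phi\le\kappa^2g_\delta$ on $\{g_\delta<1\}$, and $U\le U^*+2\delta$ on $\{g_\delta\le\delta\}$. By (R3), $U\ge U^*+4\delta$ on $\{g_\delta=1\}$. Apply Lemma~\ref{l:lyap} with $\epsilon=\delta$, $A_1=\phi(U^*+2\delta)$, $A_2=\phi(U^*+4\delta)$ and $A'=\phi(-R)$. Since $A_1-A_2\ge c\delta$, we get, for large $k$,
\begin{equation}\label{eq:gdelta}
\E g_\delta(Y_k)\le Ck^{-c\delta}\qquad\text{for all gaps }\delta\ge(\ln k)^{-2}.
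\end{equation}
Choose a gap $\delta_*\ge c$. Then
\[
\min\{U-U^*,1\}\le g_{\delta_*}+\sum_{m:\,\Delta_m\le\delta_*}\Delta_m\mathbf 1_{B_m}.
\]
The first term has mean at most $Ck^{-c}$ at $Y_k$. The terms with $\Delta_m<1/\ln k$ contribute at most $C/\ln k$. For each remaining $m$, choose a gap $\delta\in[c\Delta_m,\Delta_m/4]$. Then $g_\delta=1$ on $B_m$, so \eqref{eq:gdelta} gives
\[
\Delta_m\P(Y_k\in B_m)\le C\Delta_mk^{-c\Delta_m}\le C/\ln k .\qedhere
\]
\end{proof}

\section{Non-local search with a vanishing index}\label{s:fast}

We now prove Theorem~\ref{t:fast}. Lemma~\ref{l:harnack} fails when the index may tend to zero. The size of the force then distinguishes a particle that has long been at rest from one that has just arrived, and the rule can treat the two differently.

\subsection{The rule}

The times $2^n\le k<2^{n+1}$ form \emph{epoch} $n$. In this epoch we put
\[
\sigma=e^{-n^5},\quad\eta=\sigma e^{n^2},\quad\eta'=\sigma e^{n^3},\quad
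q=n^{12}2^{-n},\quad T=n^8,\quad r=1/\ln n .
\]
The temperature is $\sigma_k=\sigma$, and the index takes four values:
\[
\text{cold: }1,\qquad\text{trigger: }\frac{\ln(1/q)}{n^2},\qquad
\text{warm: }\frac1{n^3},\qquad\text{hot: }\frac{\ln n}{n^5}.
\]
Let $\mathcal N$ be the set of points of the lattice $(r/\sqrt d)\,\Z^d$ in $B(0,1/r)$. Fix $n_0=n_0(d)$ so that $q\le1/2$ and $|\mathcal N|^2\le n$ for $n\ge n_0$. Before epoch $n_0$, the index and the temperature equal $1$.

Define the sets
\[
W=\{y:|\nabla U(y)|\le2^{-n},\ \nabla^2U(y)\text{ is positive definite}\},\qquad
S=\{y\in W:|\nabla U(y)|\le\eta\}.
\]
A particle in $S$ is \emph{asleep}. The rule is built from the following blocks.

\medskip\noindent\textbf{Stage $(K,Z)$.} Here $K$ and $Z$ are disjoint subsets of $W$. For $2T$ steps the index is cold on $S\cup Z$, warm on $K\setminus S$, and hot elsewhere.

\medskip\noindent\textbf{Test $(K,Z)$.} This is the stage $(K,\emptyset)$ followed by the stage $(K,Z)$.

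\medskip\noindent\textbf{Duel $(z,z')$.} Here $z,z'\in\mathcal N$ and $|z-z'|>4r$. Write $W^x=W\cap B(x,2r)$. The duel begins with one step in which the index is the trigger on $S\cap B(z,r)$, cold on the rest of $S$, and hot elsewhere. Then come the following tests, in this order.
\begin{enumerate}
\item The \emph{first test} $(W\cap B(z',r),\ W^z)$.
\item For $s=2^n,2^{n-1},\dots,2^{-n}$ in turn, the $32$ \emph{comparison tests of scale $s$}. They are indexed by $j\in\{0,\dots,15\}$ and $(x,x')\in\{(z,z'),(z',z)\}$, and have
\begin{align*}
Z&=\{y\in W^{x}:U(y)/s\in j+[-1,1]+16\Z\},\\
K&=\{y\in W^{x'}:U(y)/s\notin j+[2,8]+16\Z\}.
\end{align*}
\item The \emph{last test} $(\emptyset,W^z)$.
\end{enumerate}

\noindent\textbf{Round.} This consists of one duel for each admissible ordered pair $(z,z')$, in a fixed order. It lasts at most $Cn^{10}$ steps.

\medskip
An epoch opens with the stage $(\emptyset,W)$ and continues with as many complete rounds as fit into it. In the remaining steps the index is as in the opening stage. The timetable does not depend on $U$ or on the path, so this is a rule of the form stated in Theorem~\ref{t:fast}.

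The idea is as follows. A hot particle wanders through all the wells. Warm noise holds it in a well but keeps it awake, and cold noise lets it fall asleep. A test therefore puts the particle to sleep in $Z$ only if no well holds it in $K$. In this way a test combines one condition on the energy of one well with another on the energy of a second well. The trigger wakes the particle only with probability of order $q$, so most duels leave it undisturbed.

\subsection{Getting trapped in an assigned well}

From now on $U\in\cU_R$, constants depend only on $d$ and $R$, and $n$ is large in terms of $d$ and $R$. A probability is \emph{negligible} if it is $O(2^{-Nn})$ for every $N$, uniformly in $U$ and in the starting point. A sum of $O(2^n)$ such terms is again negligible. An event holds \emph{typically} if its complement has negligible probability.

By (R3) and \eqref{eq:well}, $W$ is the disjoint union of the \emph{bottoms} $W_m=W\cap B_m$ of the local minima. Put $S_m=S\cap B_m$. Then
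\begin{equation}\label{eq:bottom}
|y-m|\le R2^{-n}\ \text{ and }\ 0\le U(y)-U(m)\le R^34^{-n}\ \text{ on }W_m,\qquad
|y-m|\le R\eta\ \text{ on }S_m .
\end{equation}

\begin{lemma}\label{l:hold}
Typically, throughout the epoch, cold steps map $S_m$ into $S_m$, cold and warm steps map $W_m$ into $W_m$, and $T$ consecutive cold steps lead from $W_m$ to $S_m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:stable}(a), a cold jump exceeds $\eta e^{-n^2/2}$ with probability at most $Ce^{-n^2/2}$. A warm jump exceeds $4^{-n}$ with probability at most $C(\sigma4^n)^{1/n^3}\le Ce^{-n^2}$. So typically neither happens in the epoch. A step from $W_m$ with such a short jump $X$ ends in $B_m$ and satisfies
\[
|\nabla U(Y_{k+1})|\le\kappa|\nabla U(Y_k)|+R|X| .
\]
The three claims follow, the last because $\kappa^T\le\eta/2$.
\end{proof}

\begin{lemma}\label{l:find}
Suppose that for the next $T$ steps the index is hot outside a set $O$ that contains a bottom $W_m$. Then the particle typically visits $O$ within these $T$ steps.
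\end{lemma}

\begin{proof}
It suffices to show that a particle that is always hot typically visits $W_m$. A hot jump is $(\alpha,1/n)$-stable with $\alpha=n^{-5}\ln n$. By (R1) and Lemma~\ref{l:stable}(b), one step leads from any point into $B(m,1/(2R))$ with probability at least $cn^{-6}\ln n$.

By Lemma~\ref{l:stable}(a), a hot jump exceeds $4^{-n}$ with probability at most $C/n$. So with probability at least $c$, none of the next $\lceil2Rn\rceil$ jumps does. By \eqref{eq:well}, the particle is then within $e^{-2n}+C4^{-n}$ of $m$, hence in $W_m$. There are at least $cn^7$ successive attempts of this kind. All of them fail with probability at most $e^{-cn\ln n}$.
\end{proof}

\begin{lemma}\label{l:awake}
Start at any time in the epoch at a distance at least $\eta'$ from a local minimum $m$. Typically, for the rest of the epoch, the particle enters $S_m$ only after it has made a cold step from a point of $W_m\setminus S_m$.
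\end{lemma}

\begin{proof}
Put $V(y)=\max\{1,(\eta'/|y-m|)^\beta\}$, with $\beta\in(0,1/2]$ to be chosen. By \eqref{eq:back},
\[
(\eta'/|\Phi(y)-m|)^\beta\le e^{R\beta}V(y).
\]
Lemma~\ref{l:stable}(c) with radius $\eta'$ then gives, for a step with jump $X$,
\begin{equation}\label{eq:V}
\E[V(Y_{k+1})\mid Y_k=y]\le(8e^R)^\beta\,\P(|X|<\eta')\,V(y)+4 .
\end{equation}
If the step is hot or warm, then $X/\eta'$ is $(\alpha,e^{-\alpha n^3})$-stable and $\alpha n^3\le1$. By Lemma~\ref{l:stable}(b),
\begin{equation}\label{eq:kick}
\P(|X|\ge\eta')\ge c_3
\end{equation}
for a constant $c_3>0$. Choose $\beta$ so that $(8e^R)^\beta(1-c_3)\le1$. Then the right side of \eqref{eq:V} is at most $V(y)+C$ for hot and warm steps. The same holds for any step from a point $y\notin B_m$, since there $V(y)=1$.

Let $\tau$ be the first time at which the particle is in $B_m$ and its index is cold or the trigger. Then $V(Y_k)-Ck$, stopped at $\tau$, is a supermartingale. Initially $V=1$, whereas on $S_m$ we have $V\ge R^{-\beta}e^{\beta(n^3-n^2)}$. By Markov's inequality, the probability that $\tau$ occurs in the epoch with $Y_\tau\in S_m$ is at most $C2^ne^{-\beta(n^3-n^2)}$, which is negligible. Finally, $\tau$ occurs no later than the first entry into $S_m$. If $Y_\tau\notin S_m$, then the step at time $\tau$ is a cold step from $W_m\setminus S_m$.
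\end{proof}

\subsection{Comparing two wells}

\begin{lemma}\label{l:duel}
Suppose that the particle is in $S_m$ at the beginning of the duel $(z,z')$.
\begin{itemize}
\item[(i)] With probability at least $1-Cq$ it stays in $S_m$ throughout the duel.
\item[(ii)] Typically it ends the duel in a set $S_\mu$ with $U(\mu)\le U(m)$.
\item[(iii)] Suppose that $|m-z|\le r/2$, and that a local minimum $m'$ satisfies $|m'-z'|\le r/2$ and $U(m')\le U(m)-3\cdot2^{-n}$. Then the particle ends the duel in $S_{m'}$ with probability at least $cq$.
\end{itemize}
\end{lemma}

\begin{proof}
If the starting point is outside $B(z,r)$, then (i) and (ii) follow from Lemma~\ref{l:hold}, and the hypothesis of (iii) fails. So assume that it is inside, and count time from the beginning of the duel. The first jump $X$ has the trigger index, and $X/\eta$ is $(\alpha,q)$-stable. By Lemma~\ref{l:stable}(a), $|X|\le(1-\kappa)\eta/R$ with probability at least $1-Cq$. In that case $Y_1\in S_m$, and Lemma~\ref{l:hold} gives (i).

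A ball of radius $2r$ meets at most one bottom, so $W^z=W_m$. Call a test $(K,Z)$
\begin{itemize}
\item \emph{blocked} if $K$ is a whole bottom;
\item \emph{open} if it is not blocked and $Z\ne\emptyset$;
\item \emph{decisive} if $K=\emptyset$ and $Z$ is a whole bottom.
\end{itemize}
The \emph{target} of an open test is the minimum whose bottom contains $Z$. The last test is decisive. Let $\mathcal T$ be the set of targets of the open tests up to and including the first decisive one. This set is not random.

\emph{Step 1. Every $\mu\in\mathcal T$ has $U(\mu)\le U(m)$, and $\mathcal T=\{m'\}$ in case (iii).}
If the first test is decisive, then $\mathcal T=\{m\}$. This does not occur in case (iii), where the first test is blocked. If it is not decisive, then $B(z',r)$ meets the bottom of a minimum $m'\ne m$, and $W^{z'}=W_{m'}$. Put $\Delta=U(m')-U(m)$.

Consider the comparison tests of a scale $s$ with $|\Delta|\le6s$. By \eqref{eq:bottom}, the energy on each bottom exceeds the value at its minimum by at most $s/4$. Take first $(x,x')=(z,z')$. If such a test is open, then $U/s\in j+[-1,1]+16\Z$ somewhere on $W_m$, and $U/s\in j+[2,8]+16\Z$ somewhere on $W_{m'}$. Hence
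\[
\Delta/s\in[3/4,\,37/4]+16\Z .
\]
As $|\Delta|\le6s$, this forces $\Delta>0$. Conversely, let $3s\le\Delta\le6s$, and choose $j$ with $U(m)/s\in j+[-\frac12,\frac12]+16\Z$. Then $Z=W_m$ and $K=\emptyset$, so this test is decisive. The same statements hold with the two wells interchanged.

Thus, as long as $|\Delta|\le6s$, the target of every open test of scale $s$ is the strictly lower of the two minima. If no test of scale $s$ is decisive, then $|\Delta|<3s$, which is the condition $|\Delta|\le6(s/2)$ needed at the next scale. The condition holds at $s=2^n$ by (R1). By induction it holds for all comparison tests up to the first decisive test. The first and the last tests can only have the target $m$, so the first assertion follows. In case (iii), $|\Delta|\ge3\cdot2^{-n}$, so some comparison test is decisive and $\mathcal T=\{m'\}$.

\emph{Step 2. The particle follows the tests.}
In the first stage of a blocked test, the particle typically reaches $K\cup S$, by Lemma~\ref{l:find}. By Lemma~\ref{l:hold} it remains there until the end of the test, so it makes no cold step from outside $S$. A test with $Z=\emptyset$ has no such steps either. Hence, typically, cold steps from $W_\mu\setminus S_\mu$ occur only in open tests with target $\mu$.

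In the second stage of a decisive test, the particle typically reaches $Z\cup S$ within $T$ steps and is asleep after $T$ more. Let $\tau\ge1$ be the first positive time at which it is asleep. Typically, then, $\tau$ is no later than the end of the first decisive test, and the particle stays in the same set $S_\mu$ from time $\tau$ to the end of the duel. If $\mu\ne m$, then Lemma~\ref{l:awake}, applied from time $0$, shows that typically $\mu\in\mathcal T$. Together with Step 1 this proves (ii).

\emph{Step 3. Proof of (iii).}
By Lemma~\ref{l:stable}(a),(b), the trigger jump satisfies
\[
\P(2R\eta<|X|<1/R)\ge cq-Cq^{n^3}\ge cq/2 .
\]
On this event $Y_1\notin S$, by \eqref{eq:bottom} and (R2). The next jump $X'$ is then hot or warm. It is symmetric, so by \eqref{eq:kick},
\[
\P(|w+X'|\ge\eta')\ge\tfrac12\P(|X'|\ge\eta')\ge c_3/2\qquad\text{for every }w\in\R^d .
\]
Hence, with probability at least $cq$, we have $Y_1\notin S$ and $|Y_2-m|\ge\eta'$. On this event Lemma~\ref{l:awake} applies to $m$ as well, from time $2$. So, apart from a negligible probability, the final minimum belongs to $\mathcal T=\{m'\}$.
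\end{proof}

\subsection{Reaching the global minimum}

\begin{proof}[Proof of Theorem~\ref{t:fast}]
By Lemmas~\ref{l:find} and~\ref{l:hold}, from any starting point the particle is typically asleep at the end of the opening stage. By Lemma~\ref{l:duel}(ii), it is typically asleep at the end of every duel, and the energy of its minimum does not increase from one duel to the next.

Let $M$ be a global minimum. Suppose that a round begins in $S_m$ with $U(m)\ge U^*+3\cdot2^{-n}$. There are $z,z'\in\mathcal N$ within $r/2$ of $m$ and $M$ respectively, and $|z-z'|>4r$ by (R2). By Lemma~\ref{l:duel}(i), the particle stays in $S_m$ until the duel $(z,z')$ with probability at least $1-Cnq\ge1/2$. By Lemma~\ref{l:duel}(iii), it then moves to $S_M$ with probability at least $cq$.

The epoch has at least $c2^nn^{-10}$ rounds, and
\[
(1-cq)^{c2^nn^{-10}}\le e^{-c'n^2}
\]
is negligible. So, whatever its starting point, the particle typically ends epoch $n$ asleep at a minimum $m$ with $U(m)<U^*+3\cdot2^{-n}$.

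Now let $k$ lie in epoch $n$, and apply this to epoch $n-1$. Typically the particle begins epoch $n$ in the bottom $W_m$ of a minimum with $U(m)<U^*+6\cdot2^{-n}$. It stays there during the opening stage. It is asleep at such a minimum at the beginning of each duel, and at all times after the last duel. If $k$ falls within a duel, we apply Lemma~\ref{l:duel}(i) to that duel. In every case, with probability at least $1-Cq$, the point $Y_k$ lies in the bottom of such a minimum. Then, by \eqref{eq:bottom},
\[
U(Y_k)-U^*\le6\cdot2^{-n}+R^34^{-n}\le7\cdot2^{-n}\le14/k .
\]
Since $q\le C(\ln k)^{12}/k$, this proves the theorem for large $k$. The remaining values of $k$ are covered by increasing $C$.
\end{proof}

\section{Conclusion and discussion}

For the discrete-time search \eqref{eq:Y} in a Morse potential with unknown energy levels, we have found the best rate of convergence in two regimes.

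First, if the index is confined to $[a,A]\subset(0,2)$, polynomial cooling with $\alpha=\phi(U)$ is the right design. The cooling rate $\theta=1/A$ needs no information about $U$. The function $\phi$ distributes a total exponent of at most $1-a/A$ over the energy axis, and no dependence of the index on time, position or derivatives of $U$ can enlarge this total. The price of consistency is that trapping in the sense of \eqref{eq:trap} has to be replaced by convergence in probability.

Second, polynomial cooling does not give a polynomial worst-case residual energy in this regime. Since the total exponent is finite, some levels at a distance of order $1/\ln k$ remain unresolved.

Third, this limitation is not caused by the lack of memory. With indices that tend to zero and a temperature that decreases faster than any power, a memoryless particle comes within a logarithmic factor of the bound that holds for a searcher with perfect recall.

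The rule of Section~\ref{s:fast} is an asymptotic construction. The time after which it becomes effective is very large, and we have not tried to reduce the power $12$. We do not know the exact logarithmic correction, or whether the test on the Hessian can be dropped. We have also not treated the continuous-time equation, for which even the existence of a process with a discontinuous index is a delicate matter \cite{IW12}.

\begin{thebibliography}{RRW06}

\bibitem[Cat92]{Cat92} O.~Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. \emph{Ann. Probab.} 20:1109--1146, 1992.

\bibitem[Cho20]{Cho20} M.~C.~H. Choi. Improved Metropolis--Hastings algorithms via landscape modification with applications to simulated annealing and the Curie--Weiss model. arXiv:2011.09680.

\bibitem[CHS87]{CHS87} T.-S. Chiang, C.-R. Hwang and S.-J. Sheu. Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25:737--753, 1987.

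\bibitem[Cov69]{Cov69} T.~M. Cover. Hypothesis testing with finite statistics. \emph{Ann. Math. Statist.} 40:828--835, 1969.

\bibitem[ERY22]{ERY22} B.~Engquist, K.~Ren and Y.~Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

\bibitem[GH86]{GH86} S.~Geman and C.-R. Hwang. Diffusions for global optimization. \emph{SIAM J. Control Optim.} 24:1031--1043, 1986.

\bibitem[Haj88]{Haj88} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13:311--329, 1988.

\bibitem[HF86]{HF86} D.~A. Huse and D.~S. Fisher. Residual energies after slow cooling of disordered systems. \emph{Phys. Rev. Lett.} 57:2203--2206, 1986.

\bibitem[IP06]{IP06} P.~Imkeller and I.~Pavlyukevich. Metastable behaviour of small noise L\'evy-driven diffusions. arXiv:math/0601771.

\bibitem[IW12]{IW12} P.~Imkeller and N.~Willrich. Solutions of martingale problems for L\'evy-type operators and stochastic differential equations driven by L\'evy processes with discontinuous coefficients. arXiv:1208.1665.

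\bibitem[KM26]{KM26} I.~Kontoyiannis and S.~Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

\bibitem[Pav07a]{Pav07a} I.~Pavlyukevich. Cooling down L\'evy flights. arXiv:cond-mat/0701651.

\bibitem[Pav07b]{Pav07b} I.~Pavlyukevich. L\'evy flights, non-local search and simulated annealing. arXiv:cond-mat/0701653.

\bibitem[RRW06]{RRW06} S.~Rubenthaler, T.~Ryd\'en and M.~Wiktorsson. Fast simulated annealing in $\R^d$ and an application to maximum likelihood estimation. arXiv:math/0609353.

\bibitem[Sat99]{Sat99} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[SB98]{SB98} C.~P. Stephens and W.~Baritompa. Global optimization requires global information. \emph{J. Optim. Theory Appl.} 96:575--588, 1998.

\bibitem[SH87]{SH87} H.~Szu and R.~Hartley. Fast simulated annealing. \emph{Phys. Lett. A} 122:157--162, 1987.

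\bibitem[TZ21]{TZ21} W.~Tang and X.~Y. Zhou. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring--Kramers law. arXiv:2102.02339.

\end{thebibliography}

\end{document}
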